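\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title[On the Complexity Peak of Model RB]{On the Complexity Peak of Model RB for Bounded-Depth Circuits and Large Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random constraint satisfaction problems are believed to be hardest in their scaling window. We prove this, with the exact exponent, for model RB and Boolean circuits of bounded depth, when the domain size is $d=n^{\alpha}$ and the constant $\alpha$ is large in terms of the depth and the other parameters. Let $k$ be the arity, let $\kappa=r/r_{cr}$ be the relative density, and put
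$$\gamma(\kappa)=\max_{0\le u\le1}(u-\kappa u^{k})-\max\{1-\kappa,0\}.$$
For every $\varepsilon>0$, every depth $h$ and all sufficiently large $\alpha$, a circuit of depth $h$ with $d^{(\gamma(\kappa)-\varepsilon)n}$ wires almost never finds a solution or refutes the instance. Depth $O(1/\varepsilon)$ and $d^{(\gamma(\kappa)+\varepsilon)n}$ wires almost always suffice. The function $\gamma$ has its unique maximum at the threshold, where it equals $1/4$ for binary constraints. Inside the scaling window, the output of any circuit below the lower bound is asymptotically independent of satisfiability. The lower bound also applies to forced satisfiable instances.
\end{abstract}
\maketitle

\section{Introduction}

A constraint satisfaction problem (CSP) asks for values of $n$ variables, each taken from a finite domain, that meet a given list of constraints. As random constraints are added, an instance passes abruptly from satisfiable to unsatisfiable. Experiments in the 1990s showed that the cost of search rises, peaks at this transition, and falls again \cite{CKT,MSL}. Williams and Hogg \cite{WH} explained this \emph{easy--hard--easy} pattern for backtracking by a heuristic count of partial solutions. To show that the peak belongs to the problem, and not only to particular solvers, one needs matching upper and lower bounds in a model of computation that does not prescribe how to search.

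The \emph{scaling window} is the range of densities in which the probability of satisfiability lies between $\delta$ and $1-\delta$. Outside it a constant guess decides satisfiability with error at most $\delta$, so the decision problem can be hard only inside it. The window of random 2-SAT was found in \cite{BBCKW}. Gamarnik, Mossel and Zadik \cite{GMZ} asked for rigorous lower bounds for deciding random $k$-SAT near its threshold, and showed that a narrow window implies a lower bound for circuits of depth $h$. For random 2-SAT their bound is $\exp(n^{\Theta(1/h)})$.

Model RB, introduced by Xu and Li \cite{XL00}, has domains of size $d=n^{\alpha}$ and $rn\ln n$ constraints of arity $k$. Under mild conditions its threshold $r_{cr}$ is known exactly. Zhao, Xu and Zheng \cite{ZXZ} bounded its scaling window, and their reason for doing so was that, unlike 2-SAT, the model has hard instances there. The evidence for hardness that they cite consists of lower bounds for tree-like resolution \cite{XL06} and of experiments \cite{XBHL}. A resolution bound concerns one method of proof, and does not show that satisfiability is hard to predict.

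In this paper we determine the cost of solving model RB at every density, for circuits of bounded depth and for $\alpha$ large in terms of the depth. The number of wires needed is $d^{(\gamma(r/r_{cr})\pm\varepsilon)n}$, where the upper bound uses depth $O(1/\varepsilon)$. For $k=2$,
$$
\gamma(\kappa)=
\begin{cases}
0,& 0<\kappa\le 1/2,\\
(2\kappa-1)^{2}/(4\kappa),& 1/2\le\kappa\le1,\\
1/(4\kappa),& \kappa\ge1 .
\end{cases}
$$
This is the exponent that the count of partial solutions suggests. We also prove that, in the scaling window, a smaller circuit predicts satisfiability no better than a constant guess. The lower bounds allow arbitrary preprocessing of the constraint hypergraph, and gates that compute arbitrary functions of $n^{b}$ inputs, provided $\alpha$ is also large in terms of $b$.

The closest earlier result is Rossman's average-case lower bound $V^{K/4}$ for detecting a clique of fixed size $K$ in a graph on $V$ vertices in bounded depth \cite{Ros}. Amano \cite{Am} showed that it is essentially tight, and Li, Razborov and Rossman \cite{LRR} and Rosenthal \cite{Rst} treated all fixed patterns. From these papers we take the plan of planting a solution and looking for the first gate that depends on a large part of it, the splitting of gates into initial segments, and the use of hashing in the upper bound. Random restrictions that act on vertices go back to Beame \cite{Be}. Monomials have recently been traced through circuits by Chukhin \cite{Ch}, for worst-case clique and hyperclique problems, and in \cite{XOR}, for planted $k$-XOR and $k$-SUM.

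Model RB differs from a fixed pattern in two ways. The size of a solution is a power of the input length, and tuples are legal with constant probability, so we cannot afford to lose even a constant factor per constraint. We therefore let a random restriction act on the \emph{values} of the variables, and measure a gate by its degree as a polynomial in the set of planted variables. This loses only a power of $n$ per variable. The same argument gives the lower bound for search below the threshold.

Section 2 describes the model and the circuits. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

\section{Model RB and circuits}

Fix an integer $k\ge2$ and constants $\alpha>0$ and $0<p<1$, and write $q=1-p$. The variables are $[n]=\{1,\dots,n\}$, each with domain $[d]$, where $d=n^{\alpha}$. A random instance $I$ of model RB is generated as follows.

\smallskip
\emph{(1) Choose $m=rn\ln n$ scopes independently and uniformly among the $k$-subsets of $[n]$. They form the constraint hypergraph $H$.}

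\emph{(2) For each constraint, independently choose a uniformly random set of $qd^{k}$ legal tuples of values.}
\smallskip

We round $d$ and $qd^{k}$ to integers, and let $r$ depend on $n$ so that $m$ is an integer. An assignment is a \emph{solution} if it gives every constraint a legal tuple, and $N(I)$ is the number of solutions. We put $r_{cr}=-\alpha/\ln(1-p)$. The ratio $r/r_{cr}$ is the constrainedness of \cite{GMPW}.

A \emph{forced} instance \cite{XBHL} is obtained by choosing a uniform assignment $\sigma$ and conditioning on $\sigma$ being a solution. In the proofs we also use \emph{model RD} \cite{XL06}, in which every tuple is legal independently with probability $q$.

The input of a circuit consists of the scopes, written in binary, and the $md^{k}$ \emph{table bits} that say which tuples are legal.

\begin{definition}
A \emph{standard circuit} has NOT gates, and AND and OR gates of unbounded fan-in. For an integer $b\ge2$, a \emph{$b$-circuit} may also use \emph{small gates}, each of which computes an arbitrary Boolean function of at most $n^{b}$ inputs. We count NOT as a small gate. Every gate has at least one input, and the outputs are gates. The \emph{size} is the number of wires, and the \emph{depth} is the largest number of gates on a path.
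\end{definition}

\begin{definition}
A \emph{solver} is a circuit that outputs an assignment, or ``unsatisfiable'', or ``unknown'', and is never wrong on an instance that model RB can generate. That is, any assignment it outputs is a solution, and it outputs ``unsatisfiable'' only when there is no solution. It \emph{answers} if its output is not ``unknown''.
\end{definition}

The output of a solver is coded by $n\lceil\log_2d\rceil+2$ bits, and unused codes for a value are read as $d$. Circuits need not be uniform. All asymptotic statements refer to $n\to\infty$.

\section{Main results}

For $\kappa>0$ let
$$f(u)=u-\kappa u^{k},\qquad s=\min\{1,(k\kappa)^{-1/(k-1)}\}.$$
The function $f$ is concave on $[0,1]$ and takes its maximum at $s$. Put
$$\Gamma=f(s),\qquad \gamma=\gamma(\kappa)=\Gamma-\max\{1-\kappa,0\}.$$
Thus $\gamma=0$ for $\kappa\le1/k$, and $\Gamma=(1-\frac1k)(k\kappa)^{-1/(k-1)}$ for $\kappa\ge1/k$.

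In the three theorems below, $k\ge2$, $0<p<1$, $\kappa>0$, $0<\varepsilon\le1$ and the integers $h\ge1$ and $b\ge2$ are fixed, and $r/r_{cr}\to\kappa$. The number $A$ is a sufficiently large constant depending only on $k$, $p$ and $\kappa$. The lower bounds assume
\begin{equation}\label{alpha}
\alpha\ \ge\ A\Big(\frac{bh}{\varepsilon}+\frac1{\varepsilon^{2}}\Big),
\end{equation}
and they hold even if a different circuit is chosen for each hypergraph $H$.

\begin{theorem}\label{curve}
\emph{(i)} If \eqref{alpha} holds, then every solver that is a $b$-circuit of depth at most $h$ and size at most $d^{(\gamma(\kappa)-\varepsilon)n}$ answers with probability $o(1)$.

\emph{(ii)} If $\alpha\ge A/\varepsilon^{2}$, then there is a solver that is a standard circuit of depth at most $A/\varepsilon$ and size at most $d^{(\gamma(\kappa)+\varepsilon)n}$ and answers with probability $1-o(1)$.
\end{theorem}

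In the scaling window the lower bound persists when errors of both kinds are allowed.

\begin{theorem}\label{window}
Let $r=r_{cr}+x/(n\ln n)$, where $x=x(n)$ is bounded, and put $\lambda=(1-p)^{x}$. Assume \eqref{alpha} with $\kappa=1$. Let $C$ be a $b$-circuit with one output, depth at most $h$ and size at most $d^{(\gamma(1)-\varepsilon)n}$. Then for every fixed $j\ge0$,
$$\Pr\big(N(I)=j,\ C(I)=1\big)=e^{-\lambda}\frac{\lambda^{j}}{j!}\,\Pr\big(C(I)=1\big)+o(1).$$
In particular $\Pr(\mathrm{Sat})=1-e^{-\lambda}+o(1)$, and $C$ decides satisfiability correctly with probability at most $\max\{e^{-\lambda},1-e^{-\lambda}\}+o(1)$.
\end{theorem}

\begin{theorem}\label{forced}
Assume \eqref{alpha}, and let $C$ be a $b$-circuit of depth at most $h$ and size at most $d^{(\gamma(\kappa)-\varepsilon)n}$. If $C$ outputs an assignment, then on a forced instance this assignment is a solution with probability $o(1)$. If $C$ has one output, then its probabilities of accepting a forced and an unforced instance differ by $o(1)$.
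\end{theorem}

\begin{remark}
The derivative of $\gamma$ is $1-s^{k}>0$ on $(1/k,1)$ and $-s^{k}<0$ on $(1,\infty)$. So $\gamma$ has a unique maximum, a corner at the threshold, of height
$$\gamma(1)=\Big(1-\frac1k\Big)k^{-1/(k-1)}.$$
Every fixed $\kappa\ne1$ is therefore exponentially easier than the window, once the depth and then $\alpha$ are large enough. Since $r/r_{cr}=-r\ln(1-p)/\alpha$, the same curve describes the dependence on the other control parameter $p$.
\end{remark}

\begin{remark}
Xu and Zhou \cite{XZ} argue, under an assumption on the form of the algorithm, that a variant of model RB requires exhaustive search. For random instances and the circuits considered here, the exponent $\gamma(1)$ is less than $1$ for each $k$, and tends to $1$ as $k\to\infty$.
\end{remark}

\begin{remark}
Some dependence of $\alpha$ on $h$ is to be expected. A formula of polynomial size can be balanced and then cut into a constant number of layers of small gates. Hence, if Theorem \ref{window} held for one $\alpha$, one $\varepsilon<\gamma(1)$ and all $h$, then NP would not have formulas of polynomial size.
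\end{remark}

\section{Proof of the results}

Throughout this section $n$ is large, and
$$\eta=\varepsilon/8,\qquad t=n^{b},\qquad \mu=d^{n}q^{m}=d^{(1-\kappa+o(1))n}.$$
The letter $C$ denotes a $b$-circuit of size $S\le d^{2n}$, with at most $t$ outputs and depth at most $h$, where
\begin{equation}\label{standing}
(10t^{2})^{h+4}\le d^{\eta}.
\end{equation}
This holds when $\alpha>2b(h+4)/\eta$. So \eqref{alpha} gives \eqref{standing}, even with $h+3$ in place of $h$. Note that \eqref{standing} implies $d^{\eta}\ge n^{20}$. All error terms are uniform over the circuits and hypergraphs under consideration.

We first give three preliminary lemmas. For $T\subseteq[n]$, let $e(T)$ be the number of constraints whose scope lies in $T$, and let
$$\nu(T)=d^{|T|}q^{e(T)}.$$
Given $H$, this is the expected number of assignments to $T$ that satisfy these constraints in model RD.

\begin{definition}
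The hypergraph $H$ is \emph{good} if every $T\subseteq[n]$, with $u=|T|/n$, satisfies
\begin{equation}\label{good}
d^{(f(u)-\eta u)n}\le\nu(T)\le d^{(f(u)+\eta)n}
\end{equation}
and, when $u\le1/2$, meets at least $\frac54um$ scopes.
\end{definition}

\begin{lemma}\label{hyper}
If $\alpha\ge A/\varepsilon^{2}$, then $H$ is good with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $\eta_1=\min\{\eta/(2\kappa),1/4\}$ and $T\neq\emptyset$. The variable $e(T)$ is binomial. Its mean is at most $u^{k}m\le um$ and at least $(u^{k}-o(1))m$, uniformly in $T$. By the Chernoff bound, it deviates from its mean by $\eta_1um$ or more with probability at most $2\exp(-\eta_1^{2}um/3)$.

If $u\le1/2$, a scope meets $T$ with probability at least $1-(1-u)^{2}\ge3u/2$. So fewer than $\frac54um$ scopes meet $T$ with probability at most $\exp(-um/48)\le\exp(-\eta_1^{2}um/3)$.

We have $um=|T|\,(\kappa\alpha/\ln(1/q)+o(1))\ln n$. For large $A$, the two failure probabilities therefore add up to at most $3n^{-2|T|}$, and the sum over $T\ne\emptyset$ is $o(1)$. Finally, \eqref{good} follows from $\log_d\nu(T)=un-(\kappa+o(1))\,n\,e(T)/m$.
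\end{proof}

A \emph{$\pi$-restriction} leaves each Boolean variable free with probability $\pi$ and otherwise fixes it to a uniform bit, independently for different variables. We use H\aa stad's switching lemma \cite{Ha} in the following form \cite[Section 4.4]{OD}: \emph{after a $\pi$-restriction, a DNF or CNF of width $w$ has decision tree depth at least $t$ with probability at most $(5\pi w)^{t}$.}

\begin{lemma}\label{switch}
Apply a $(10t^{2})^{-\ell}$-restriction to a $b$-circuit of depth at most $\ell$ with at most $S'$ gates. With probability at least $1-S'2^{-t}$, every gate has a decision tree of depth at most $t$.
\end{lemma}

\begin{proof}
Apply $\ell$ independent $(10t^{2})^{-1}$-restrictions in turn. Suppose that after $i-1$ rounds all gates of height less than $i$ have trees of depth at most $t$. An AND or OR gate of height $i$ is then a CNF or DNF of width $t$, and a small gate of height $i$ is a DNF of width $t^{2}$. After round $i$, each of these has a tree of depth at most $t$, except with probability $2^{-t}$.
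\end{proof}

The next lemma lets us work in model RD.

\begin{lemma}\label{transfer}
Fix $H$. An instance $I$ of model RB and an instance $J$ of model RD can be coupled so that $\Pr(C(I)\ne C(J))=o(1)$ for each $C$, and so that $\Pr(N(I)\ne N(J))=o(1)$ if $\mu$ is bounded. The first conclusion also holds for forced instances of the two models.
\end{lemma}

\begin{proof}
Give every tuple of every constraint an independent uniform label in $[0,1]$. In $I$, the legal tuples of a constraint are those with the $qd^{k}$ smallest labels. In $J$, they are those with labels at most $q$. For forced instances, condition on $\sigma$, give the $m$ tuples used by $\sigma$ the label $0$, and treat their table bits as constants.

Let $\xi=d^{-1/2}$. Let $\rho$ be the restriction that sets a table bit to $1$ if its label is at most $q-\xi$, sets it to $0$ if its label is at least $q+\xi$, and otherwise leaves it free. Then $J$ extends $\rho$. By Hoeffding's inequality and $k\ge2$, so does $I$, except with probability at most $2me^{-d}$.

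Let $c=\min\{p,q\}$. The law of $\rho$ is produced by three steps. First set each bit to its more likely value with probability $1-2c$. Then apply a $(10t^{2})^{-h}$-restriction. Then apply a $\pi'$-restriction, where $\pi'=(10t^{2})^{h}\xi/c\le1$. By Lemma \ref{switch}, after the second step all outputs have trees of depth at most $t$, except with probability $S2^{-t}=o(1)$. Such a tree becomes constant in the third step, except with probability $t\pi'$. Indeed, choose a uniform value for every variable first; the tree becomes constant if no variable on the resulting path is left free. There are at most $t$ outputs, and $t^{2}\pi'=o(1)$ by \eqref{standing}. This proves the claims about $C$.

In the unforced case, suppose that $I$ extends $\rho$ and $N(I)\ne N(J)$. Then some assignment has all its labels below $q+\xi$, but not all of them at most $q-\xi$. The expected number of such assignments is $d^{n}((q+\xi)^{m}-(q-\xi)^{m})=O(\mu m\xi)=o(1)$.
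\end{proof}

We now construct a family of instances $J_T$, $T\subseteq[n]$, in which a solution is planted on the variables of $T$ only. Fix $H$, and put
$$\pi=(10t^{2})^{-(h+2)},\qquad B=8t^{2}/\pi .$$
By \eqref{standing}, $t^{2}B\le d^{\eta}$. Let $\PP$ be the joint law of the following three independent objects.
\begin{itemize}
\item An instance $\widehat J$ of model RD on $H$ with the doubled domain $[d]\times\{0,1\}$.
\item A uniform vector $z\in\{0,1\}^{[n]\times[d]}$.
\item A pair $(W,\sigma)$. The set $W$ contains each element of $[n]\times[d]$ independently with probability $\pi$. Given $W$, the values $\sigma_v$ are independent, and $\sigma_v$ is uniform in $W_v=\{a:(v,a)\in W\}$, or in $[d]$ if $W_v$ is empty.
\end{itemize}
By symmetry, $\sigma$ is uniform on $[d]^{n}$.

A vector $y\in\{0,1\}^{[n]\times[d]}$ selects one of the two copies of each value. It defines an instance $\widehat J[y]$ with domain $[d]$, in which a tuple $(a_v)$ is legal for a constraint exactly when $((a_v,y_{v,a_v}))$ is legal for that constraint in $\widehat J$. Let $z^{T}$ be $z$ with the bits $(v,\sigma_v)$, $v\in T$, flipped, and put
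$$J_T=\widehat J[z^{T}].$$
Under $\PP$, each $J_T$ is an instance of model RD independent of $\sigma$.

In each constraint of $\widehat J$, call the tuple $((\sigma_v,1-z_{v,\sigma_v}))$ \emph{marked}. It is used by $J_T$ exactly when the scope lies in $T$. Let $\PP^{*}$ be $\PP$ conditioned on all $m$ marked tuples being legal. This conditioning does not change the law of $(z,W,\sigma)$, nor the conditional law of the unmarked tuples. So under $\PP^{*}$, the instance $J_\emptyset$ is an instance of model RD independent of $\sigma$, while $J_{[n]}$ is a forced instance of model RD with solution $\sigma$.

We record two consequences. First, for an instance $J$ of model RD and any function $\Psi$, we have the usual planting identity (compare \cite{AC})
\begin{equation}\label{plant}
\EE\sum_{\tau\text{ a solution of }J}\Psi(J,\tau)=\mu\,\EE^{*}\Psi(J_{[n]},\sigma).
\end{equation}
Second, let $\mathcal A$ be an event determined by $\sigma$ and by the instances $J_U$ with $U\subseteq T_1$ or $U\subseteq T_2$. The only marked tuples it involves are those of the constraints inside $T_1$ or inside $T_2$. Conditioning on the others has no effect on it, so
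\begin{equation}\label{change}
\PP^{*}(\mathcal A)\le q^{-e(T_1)-e(T_2)+e(T_1\cap T_2)}\,\PP(\mathcal A).
\end{equation}

\begin{definition}
The \emph{trace} of a function $g$ of instances is the random function $T\mapsto g(J_T)$. We write it as a real multilinear polynomial in the $n$ indicators of the events $v\in T$. The coefficient of the monomial indexed by $T$ is
$$\partial_Tg=\sum_{U\subseteq T}(-1)^{|T\setminus U|}g(J_U).$$
\end{definition}

\begin{lemma}\label{pair}
Let $g_1$ and $g_2$ be computed by $b$-circuits of depth at most $h+1$, each having at most $S+1$ gates and reading at most $S$ table bits. Then for all $T_1,T_2\subseteq[n]$,
$$\PP^{*}\big(\partial_{T_1}g_1\ne0,\ \partial_{T_2}g_2\ne0\big)\le 2B^{|T_1\cup T_2|}\,\frac{\nu(T_1\cap T_2)}{\nu(T_1)\,\nu(T_2)}.$$
\end{lemma}

\begin{proof}
We bound the probability under $\PP$ and then use \eqref{change}. Fix $\widehat J$. Each table bit of $\widehat J[y]$ is a function of $k$ bits of $y$. So $y\mapsto g_i(\widehat J[y])$ has a $b$-circuit of depth at most $h+2$ with at most $2S+1$ gates. Setting $y=z$ outside $W$ is a $\pi$-restriction. By Lemma \ref{switch} and the Chernoff bound, both restricted functions have decision trees of depth at most $t$, and $|W_v|\ge\pi d/2$ for all $v$, except with probability
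$$(4S+2)2^{-t}+ne^{-\pi d/8}\le d^{-n}.$$
Here we used $\pi d\ge8t$ and $t\ge n^{2}$. Fix $(\widehat J,z,W)$ outside this exceptional event.

Write the two restricted functions as multilinear polynomials in the variables $w_{v,a}=y_{v,a}\oplus z_{v,a}$, $(v,a)\in W$. The polynomial of a decision tree of depth at most $t$ has at most $2^{j}\binom tj\le(2t)^{j}$ monomials of degree $j$. This follows by induction on $t$: if the root queries $w$ and the subtrees compute $P_0$ and $P_1$, then the tree computes $P_0+w(P_1-P_0)$.

Now $\partial_{T_i}g_i$ is the coefficient of $\prod_{v\in T_i}w_{v,\sigma_v}$ in the $i$th polynomial. So there are at most $(2t)^{|T_1|+|T_2|}$ values of $\sigma$ on $T_1\cup T_2$ for which both coefficients are nonzero. Each has probability at most $(2/(\pi d))^{|T_1\cup T_2|}$. Hence
$$\PP\big(\partial_{T_1}g_1\ne0,\ \partial_{T_2}g_2\ne0\big)\le(B/d)^{|T_1\cup T_2|}+d^{-n}\le2(B/d)^{|T_1\cup T_2|}.$$
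The event is of the kind allowed in \eqref{change}, and the lemma follows.
\end{proof}

Small gates are handled by a standard dimension argument.

\begin{lemma}\label{span}
Let $\phi_1,\dots,\phi_\ell$ be $\{0,1\}$-valued functions on a set of size $2^{n}$. Every real function of $\phi_1,\dots,\phi_\ell$ is a linear combination of products of at most $n$ of them.
\end{lemma}

\begin{proof}
Such a function is a linear combination of the products $\phi_X=\prod_{i\in X}\phi_i$. If $|X|>n$, the functions $\phi_Y$, $Y\subseteq X$, satisfy a nontrivial linear relation. Let $Y_0$ be maximal under inclusion among the sets that occur in it, and multiply the relation by $\phi_{X\setminus Y_0}$. Since $\phi_i^{2}=\phi_i$, this expresses $\phi_X$ through products over proper subsets of $X$. Now use induction on $|X|$.
\end{proof}

The following lemma is the main step. Recall that $f$ is largest at $s$ and that $\Gamma=f(s)$.

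\begin{lemma}\label{degree}
Let $H$ be good. With $\PP^{*}$-probability at least $1-Sd^{-(\Gamma-4\eta)n}$, every real function of the outputs of $C$ has a trace of degree at most $sn$.
\end{lemma}

\begin{proof}
We form a list of functions that depends only on $C$. Start with the table bits that $C$ reads, and go through the gates in topological order. For an AND or OR gate, order its inputs and append the AND or OR of each nonempty initial segment, shortest first. For a small gate, append all products of at most $n$ of its inputs, shortest first, and then the gate itself. At the end, append all products of at most $n$ outputs, shortest first. The list has at most $3S+(S+1)(t+1)^{n}\le S(2t)^{n}$ entries, and Lemma \ref{pair} applies to any two of them.

By Lemma \ref{span}, it suffices to bound the probability that some entry has a trace of degree more than $sn$. Consider the first such entry $g$. It is not a table bit, since the trace of a table bit has degree at most $k$. By Lemma \ref{span}, it is not a small gate. It is not a constant or a copy of an earlier entry. So it is an initial segment or a product with at least two terms. Splitting off the last term gives $g=g_1g_2$ or $g=g_1+g_2-g_1g_2$, where $g_1$ and $g_2$ are earlier entries determined by the position of $g$ in the list. Their traces have degree at most $sn$. Hence there are sets $T_1,T_2$ with
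\begin{equation}\label{jump}
\partial_{T_1}g_1\ne0,\qquad\partial_{T_2}g_2\ne0,\qquad |T_1|,|T_2|\le sn<|T_1\cup T_2|.
\end{equation}

Let $u_1n$, $u_2n$ and $u_0n$ be the sizes of $T_1$, $T_2$ and $T_1\cap T_2$, and put $u'=s+u_0-u_1$. Then $u_0\le u'\le u_2\le s$, so $f(u_2)\ge f(u')$. The numbers $u_1$ and $u'$ lie in $[u_0,s]$ and have sum $u_0+s$, so concavity gives $f(u_1)+f(u')\ge f(u_0)+f(s)$. Therefore $f(u_1)+f(u_2)-f(u_0)\ge\Gamma$, and by \eqref{good},
$$\frac{\nu(T_1)\,\nu(T_2)}{\nu(T_1\cap T_2)}\ge d^{(\Gamma-3\eta)n}.$$
Apply Lemma \ref{pair} to each position in the list and each of the at most $4^{n}$ pairs of sets. The probability that \eqref{jump} occurs is at most
$$S(2t)^{n}\cdot4^{n}\cdot2B^{n}d^{-(\Gamma-3\eta)n}\le Sd^{-(\Gamma-4\eta)n},$$
because $16tB\le t^{2}B\le d^{\eta}$.
\end{proof}

\begin{lemma}\label{main}
Let $H$ be good.

\emph{(a)} If $S\le d^{(\Gamma-5\eta)n}$, then $\PP^{*}\big(C(J_\emptyset)\ne C(J_{[n]})\big)=o(1)$.

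\emph{(b)} On an instance $J$ of model RD, the circuit $C$ outputs a solution with probability at most $2\mu Sd^{-(\Gamma-4\eta)n}$.
\end{lemma}

\begin{proof}
(a) By Lemma \ref{degree}, we may assume that all outputs have traces of degree at most $sn$. If an output $g$ differs on $J_\emptyset$ and $J_{[n]}$, then $\partial_Tg\ne0$ for some $T$ with $1\le|T|\le sn$. For $u\le s$ we have $f(u)\ge(1-1/k)u\ge u/2$, so \eqref{good} gives $\nu(T)\ge d^{|T|/3}$. Apply Lemma \ref{pair} with $g_1=g_2=g$ and $T_1=T_2=T$, and sum over $g$ and $T$. The result is at most
$$2t\big((1+Bd^{-1/3})^{n}-1\big)=o(1),$$
since $tnB\le d^{\eta}\le d^{1/8}$.

(b) By \eqref{plant}, the probability in question is $\mu\,\PP^{*}(C(J_{[n]})=\sigma)$. Suppose that $C(J_{[n]})=\sigma$ and that the conclusion of Lemma \ref{degree} holds. That conclusion covers all functions of the outputs at once, so it covers the indicator $\phi$ that the output is $\sigma$. Let $T$ be a minimal set with $C(J_T)=\sigma$. Then $\partial_T\phi=1$, and therefore $|T|\le sn$.

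For a fixed $T$ with $u=|T|/n\le s$, the instance $J_T$ is independent of $\sigma$ under $\PP$. So \eqref{change} and \eqref{good} give
$$\PP^{*}\big(C(J_T)=\sigma\big)\le q^{-e(T)}d^{-n}\le d^{-(1-\kappa u^{k}-\eta)n}\le d^{-(\Gamma-\eta)n}.$$
Summing over $T$, we obtain
$$\PP^{*}\big(C(J_{[n]})=\sigma\big)\le Sd^{-(\Gamma-4\eta)n}+2^{n}d^{-(\Gamma-\eta)n}\le2Sd^{-(\Gamma-4\eta)n},$$
which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{curve}(i) and Theorem \ref{forced}]
We may assume $\gamma\ge\varepsilon=8\eta$, since otherwise no circuit is small enough. By Lemma \ref{hyper} we may fix a good $H$.

Consider a circuit with one output, depth at most $h+3$ and size at most $d^{(\gamma-7\eta)n}$. Since $\gamma\le\Gamma$, Lemmas \ref{main}(a) and \ref{transfer} show that its acceptance probabilities on four distributions agree up to $o(1)$: model RB and model RD, each forced and unforced. This contains the second claim of Theorem \ref{forced}. A solver never says ``unsatisfiable'' on a forced instance of model RB. Hence it says so on an unforced instance with probability $o(1)$.

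Now let $C$ have depth at most $h$ and size at most $d^{(\gamma-8\eta)n}$. Let $C'$ test whether the output of $C$ is a solution. This test is an AND over the constraints, of an OR over their tuples, of a small gate which checks that the tuple is legal and is the one chosen by $C$. So $C'$ has depth at most $h+3$ and size at most $S+n^{O(1)}\le d^{(\gamma-7\eta)n}$. By Lemma \ref{main}(b) and $\gamma+1-\kappa\le\Gamma$, it accepts an instance of model RD with probability at most
$$2\,d^{(1-\kappa+o(1))n}\,d^{(\gamma-8\eta)n}\,d^{-(\Gamma-4\eta)n}=o(1).$$
By the previous paragraph, $C'$ accepts with probability $o(1)$ in model RB, forced or not. Both statements follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{curve}(ii)]
We construct a circuit that is never wrong on any input and answers with probability $1-o(1)$ in model RD. Its depth is $O(1/\eta)$ with an absolute implied constant. So \eqref{standing} holds with $b=2$ when $\alpha\ge A/\varepsilon^{2}$, and Lemma \ref{transfer} carries the result over to model RB. In the analysis we may assume that $H$ is good.

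\emph{Step 1: shrinking the domains.} If there are many solutions, we first discard most of them. Let $\theta=\min\{1,(\gamma+2\eta)/\Gamma\}$, so that $\theta<1$ exactly when $1-\kappa>2\eta$. Put
$$G(u)=u-(1-\theta)f(\min\{u,s\}),\qquad F(u)=G(u)-\kappa u^{k}.$$
The function $G$ is convex, with $G(0)=0$ and slopes in $[\theta,1]$. The function $F$ equals $\theta f$ on $[0,s]$ and $f-(1-\theta)\Gamma$ on $[s,1]$. So $F$ is concave and $\max F=\theta\Gamma\le\gamma+2\eta$.

Restrict variable $v$ to its first
$$d_v=\big\lceil d^{\,n(G(v/n)-G((v-1)/n))}\big\rceil\le d$$
values. If $\theta=1$, this changes nothing. Let $\nu'(T)=q^{e(T)}\prod_{v\in T}d_v$ and $u=|T|/n$. By \eqref{good} and the convexity of $G$,
\begin{align}
\nu'(T)&\ge d^{(F(u)-\eta u)n} &&\text{for every }T,\label{lowprime}\\
\nu'(T)&\le2^{n}d^{(\gamma+3\eta)n} &&\text{if }T=\{1,\dots,un\}.\label{upprime}
\end{align}

Suppose $\theta<1$. Then $F(1)=2\eta$, so $F(u)\ge2\eta u$ by concavity, and \eqref{lowprime} gives $\nu'(T)\ge d^{\eta|T|}$. Let $N'$ count the solutions within the restricted domains. Grouping pairs of assignments by the set $T$ on which they agree, we obtain, given $H$,
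$$\frac{\EE(N'^{2})}{(\EE N')^{2}}\le\sum_{T\subseteq[n]}\frac1{\nu'(T)}\le(1+d^{-\eta})^{n}=1+o(1).$$
So if $\theta<1$, the restricted instance is satisfiable with probability $1-o(1)$.

\emph{Step 2: listing partial solutions.} Cut $[n]$ into $\ell=\lceil1/\eta\rceil$ nonempty consecutive blocks of size at most $\eta n+1$. A \emph{partial solution of level $i$} assigns restricted values to the first $i$ blocks and satisfies all constraints inside them. By \eqref{upprime} and Markov's inequality, with probability $1-o(1)$ each level has at most $M=\lceil d^{(\gamma+4\eta)n}\rceil$ partial solutions. Put $R=n^{2}$ and $M'=MR^{\ell}$.

At each level $i\ge1$ the circuit has $R$ rows of $2M'$ \emph{cells}. A cell is either empty or holds a partial solution, written in binary. Level $0$ has one cell, which holds the empty assignment. A \emph{candidate} of level $i$ is a cell of level $i-1$ together with an assignment of restricted values to block $i$. It is \emph{live} if the cell is nonempty and the combined assignment is a partial solution. This can be tested from the scopes and table bits in absolute constant depth and size $n^{O(1)}$.

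Wire each candidate to an independent uniformly random cell in each row of its level. For every bit position, a cell uses two OR gates to compute whether some live candidate wired to it has a $0$ there, and whether some has a $1$ there. If exactly one of the two holds in every position, the cell stores the resulting string. Otherwise it is empty. Thus a cell is nonempty exactly when it receives at least one live candidate and all those it receives carry the same assignment. A live candidate is \emph{lost} if all its $R$ cells are empty, and the circuit tests whether this ever happens. If it does not, then every partial solution is stored at its level.

A partial solution of level $i$ occupies at most $R^{i}$ cells. So if each level has at most $M$ partial solutions, then each level has at most $M'$ live candidates. In that case, given the instance and the earlier wiring, a live candidate is the only live one in its cell with probability at least $1/2$, independently in each row. Some candidate is lost with probability at most $\ell M'2^{-R}=o(1)$.

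\emph{Step 3: the output.} If the last level has a nonempty cell, output the content of the first one. It is selected by a tree of fan-in $D=\lceil d^{\eta n}\rceil$ and height at most $\lceil2/\eta\rceil$. Each node passes on its first nonempty child, using constant depth and $D^{2}n^{O(1)}$ wires. If the last level is empty, no candidate was lost and $\theta=1$, output ``unsatisfiable''. Otherwise output ``unknown''.

For every wiring the circuit is never wrong. It has depth $O(1/\eta)$ and size $d^{(\gamma+5\eta)n}n^{O(1)}\le d^{(\gamma+\varepsilon)n}$. By Steps 1 and 2 it answers with probability $1-o(1)$ over the instance and the wiring, and hence also for some fixed wiring.
\end{proof}

\begin{proof}[Proof of Theorem \ref{window}]
Here $\kappa=1$, $\gamma=\Gamma$ and $\mu=\lambda+o(1)$. By Lemmas \ref{hyper} and \ref{transfer}, we may fix a good $H$ and work with an instance $J$ of model RD. We first show that
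\begin{equation}\label{plusone}
\PP^{*}\big(N(J_{[n]})=N(J_\emptyset)+1\big)=1-o(1).
\end{equation}
An assignment that differs from $\sigma$ at every variable solves both $J_\emptyset$ and $J_{[n]}$, or neither. The expected number of solutions of $J_\emptyset$ that agree with $\sigma$ somewhere is at most $\mu n/d=o(1)$. The assignment $\sigma$ solves $J_{[n]}$. It remains to exclude solutions of $J_{[n]}$ that agree with $\sigma$ exactly on a set $T$ with $\emptyset\ne T\ne[n]$. For each $T$, their expected number is at most
$$d^{n-|T|}q^{m-e(T)}=\mu/\nu(T).$$
If $|T|\le n/2$, this is at most $\mu d^{-|T|/3}$, by \eqref{good} and $f(u)\ge u/2$ for $u\le1/2$. If $|T|>n/2$, let $U=[n]\setminus T$. Then $m-e(T)$ is the number of scopes that meet $U$, which is at least $\frac54|U|m/n$. Since $q^{m/n}=d^{-1+o(1)}$, the expected number is at most $d^{-|U|/5}$. The sum over $T$ is therefore at most $(\mu+1)\big((1+d^{-1/5})^{n}-1\big)=o(1)$, and \eqref{plusone} follows.

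We finish with the size-bias argument familiar from Poisson approximation. Put $a_j=\Pr(N(J)=j,\ C(J)=1)$. By \eqref{plant}, \eqref{plusone} and Lemma \ref{main}(a),
\begin{align*}
(j+1)a_{j+1}&=\mu\,\PP^{*}\big(N(J_{[n]})=j+1,\ C(J_{[n]})=1\big)\\
&=\mu\,\PP^{*}\big(N(J_\emptyset)=j,\ C(J_\emptyset)=1\big)+o(1)=\mu a_j+o(1).
\end{align*}
So $a_j=a_0\mu^{j}/j!+o(1)$ for each fixed $j$. Sum over $j\le K$, use $\Pr(N(J)>K)\le\mu/K$, and let first $n$ and then $K$ tend to infinity. This gives $\Pr(C(J)=1)=e^{\mu}a_0+o(1)$, which proves the formula in the theorem.

The same argument with the constant $1$ in place of $C$ gives $\Pr(\mathrm{Sat})=1-e^{-\lambda}+o(1)$. Consequently $C$ is correct with probability
$$(1-e^{-\lambda})\Pr(C(I)=1)+e^{-\lambda}\Pr(C(I)=0)+o(1),$$
and the last claim follows.
\end{proof}

\section{Conclusions}

For circuits of bounded depth and a sufficiently large domain exponent, model RB follows the easy--hard--easy pattern with the explicit exponent $\gamma(r/r_{cr})$. In the scaling window the cost is $d^{(\gamma(1)\pm\varepsilon)n}$. Above this size, at depth $O(1/\varepsilon)$, almost every instance can be solved or refuted. Below it, satisfiability cannot even be predicted.

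The results do not apply to circuits of unbounded depth, nor to the small values of $\alpha$ used in benchmarks. It would be interesting to know how slowly $\alpha$ may grow with the depth, and whether any algorithm at all improves on the exponent $\gamma$ when $\alpha$ is large.

\begin{thebibliography}{99}

\bibitem{AC} D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, \textsl{Proc. 49th IEEE Symposium on Foundations of Computer Science} (2008), 793--802.

\bibitem{Am} K. Amano, $k$-Subgraph isomorphism on AC$^0$ circuits, \textsl{Computational Complexity} 19 (2010), 183--210.

\bibitem{XOR} \textsl{Average-case hardness of planted $k$-XOR and $k$-SUM in AC$^0$ with applications to fine-grained cryptography}, arXiv:2612.39335 (2026).

\bibitem{Be} P. Beame, Lower bounds for recognizing small cliques on CRCW PRAM's, \textsl{Discrete Applied Mathematics} 29 (1990), 3--20.

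\bibitem{BBCKW} B. Bollob\'as, C. Borgs, J. T. Chayes, J. H. Kim and D. B. Wilson, The scaling window of the 2-SAT transition, \textsl{Random Structures and Algorithms} 18 (2001), 201--256.

\bibitem{CKT} P. Cheeseman, B. Kanefsky and W. Taylor, Where the really hard problems are, \textsl{Proc. 12th International Joint Conference on Artificial Intelligence} (1991), 331--337.

\bibitem{Ch} N. Chukhin, Exhaustive search is hard to beat in constant depth for hyperclique and orthogonal vectors, arXiv:2611.06231 (2026).

\bibitem{GMZ} D. Gamarnik, E. Mossel and I. Zadik, Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique, arXiv:2311.04204 (2023).

\bibitem{GMPW} I. P. Gent, E. MacIntyre, P. Prosser and T. Walsh, The constrainedness of search, \textsl{Proc. 13th National Conference on Artificial Intelligence} (1996), 246--252.

\bibitem{Ha} J. H\aa stad, Almost optimal lower bounds for small depth circuits, \textsl{Proc. 18th ACM Symposium on Theory of Computing} (1986), 6--20.

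\bibitem{LRR} Y. Li, A. Razborov and B. Rossman, On the AC$^0$ complexity of subgraph isomorphism, \textsl{SIAM Journal on Computing} 46 (2017), 936--971.

\bibitem{MSL} D. Mitchell, B. Selman and H. Levesque, Hard and easy distributions of SAT problems, \textsl{Proc. 10th National Conference on Artificial Intelligence} (1992), 459--465.

\bibitem{OD} R. O'Donnell, \textsl{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{Rst} G. Rosenthal, Beating treewidth for average-case subgraph isomorphism, arXiv:1902.06380 (2019).

\bibitem{Ros} B. Rossman, On the constant-depth complexity of $k$-clique, \textsl{Proc. 40th ACM Symposium on Theory of Computing} (2008), 721--730.

\bibitem{WH} C. P. Williams and T. Hogg, Exploiting the deep structure of constraint problems, \textsl{Artificial Intelligence} 70 (1994), 73--117.

\bibitem{XBHL} K. Xu, F. Boussemart, F. Hemery and C. Lecoutre, Random constraint satisfaction: easy generation of hard (satisfiable) instances, \textsl{Artificial Intelligence} 171 (2007), 514--534.

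\bibitem{XL00} K. Xu and W. Li, Exact phase transitions in random constraint satisfaction problems, \textsl{Journal of Artificial Intelligence Research} 12 (2000), 93--103.

\bibitem{XL06} K. Xu and W. Li, Many hard examples in exact phase transitions, \textsl{Theoretical Computer Science} 355 (2006), 291--302.

\bibitem{XZ} K. Xu and G. Zhou, SAT requires exhaustive search, arXiv:2302.09512 (2023).

\bibitem{ZXZ} C. Zhao, K. Xu and Z. Zheng, On the scaling window of model RB, arXiv:0801.3871 (2008).

\end{thebibliography}

\end{document}
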